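# The critical communication rate for distributed order estimation of stable continuous-time stochastic systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask how often $N$ sensors must communicate for a distributed order estimator to work with the same penalty as a centralized one. We study the local information criterion of Zhu, Liu and Hu for stable continuous-time systems with independent Wiener noises. We assume cooperative persistent excitation, inputs whose iterated integrals do not drift, and an order bound larger than the autoregressive order. For regular schedules with about $r\log t\log\log t$ diffusion steps up to time $t$, we determine the critical constant $c$ for strong consistency with the penalty $c\log\log t$. It equals the centralized value $2/N$ if and only if $r$ is at least a finite threshold. As $r\to0$, it rises to twice the largest weight used by the sensor. For positive semidefinite weights, the threshold of the network lies within a factor of three of an explicit sum of return probabilities. It equals this sum for lazy Metropolis weights with spectral gap at least $16(1+\log N)/N^2$.

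**Keywords** Sensor networks · Distributed order estimation · Diffusion least squares · Law of the iterated logarithm · Riccati equation

## 1 Introduction

Sensors in a network can identify a common system by exchanging summaries of their data with their neighbors. Since transmission is costly, it matters how rarely they can do so without falling behind a fusion center. For order estimation, a natural measure of performance is the smallest penalty that gives strong consistency, because any extra penalty makes small coefficients harder to detect.

For a single time series, Hannan and Quinn in [1] showed that the critical penalty for stationary autoregressions is $2\log\log t$ per parameter. Nielsen in [2] extended this to certain nonstationary autoregressions. For networks, Xie, Zhang and Guo in [3] proved the convergence of diffusion least squares, and Gan and Liu in [4] combined it with a local information criterion (LIC). Zhu, Liu and Hu in [5] treated continuous-time systems whose sensors communicate at discrete instants $t_n$. For the systems considered below, the condition of [5], like its counterpart in [4], requires a penalty of larger order than $\log t$. Increasingly sparse communication was studied by Tsianos et al. in [6] for optimization and by Sahu et al. in [7] for mean square estimation error. To our knowledge, its effect on the critical penalty has not been considered.

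In this paper, we determine this effect for the algorithm of [5]. We assume a stable system, independent noises, non-drifting inputs, cooperative persistent excitation, and an order bound above the autoregressive order. These conditions are stronger than those of [5], and they allow exact constants. The schedule is deterministic, has bounded ratios $t_{n+1}/t_n$, and has a rate

$$r=\lim_{n\to\infty}\frac{t_n}{(t_n-t_{n-1})\log\log t_n}\in[0,\infty].\tag{1}$$

Write $a_{ij}^{(k)}$ for the entries of the $k$th power of the weight matrix $\mathcal A$. We prove the following.

1. Sensor $i$ has a critical penalty $c_i(r)\log\log t$, given by a variational formula (Theorem 9).
2. The constant falls from $c_i(0)=2\max_ja_{ij}$ to the centralized value $2/N$, which it reaches at a finite rate $r_i^*$ (Theorem 10).
3. If $\mathcal A$ is positive semidefinite, then $\max_ir_i^*\in[r_{\mathcal A},3r_{\mathcal A}]$, where
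$$r_{\mathcal A}=2\max_i\sum_{k\ge1}a_{ii}^{(k)}\big(Na_{ii}^{(k)}-1\big).\tag{2}$$
It equals $r_{\mathcal A}$ under further conditions on the weights and the spectral gap (Corollary 11).

In the last case, among regular schedules, $r_{\mathcal A}\log t\log\log t$ rounds are necessary and sufficient for all sensors to attain the centralized constant.

The threshold comes from the integral form of the model in [5]. A redundant autoregressive term adds a Wiener process to the regressors, so the LIC compares weighted Dickey–Fuller statistics. In the discrete-time setting of [2], the corresponding unit-root terms cancel. Here, informally, a large value of the statistic can be created by one sensor within a time of order $t/\log\log t$, before the network has averaged its data.

We use several established ideas. These are the separation of stationary and unit-root regressors (cf. [2]), Riccati equations for Gaussian quadratic functionals (cf. [8]), and extremal Riccati solutions as storage functions [9]. That a few isolated eigenvalues can change a Gaussian rate function is known from Bercu, Gamboa and Rouault [10].

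Section 2 formulates the problem, and Sect. 3 contains the results and proofs. Section 4 gives an example, and Sect. 5 concludes.

## 2 Problem formulation

### 2.1 Some notations and preliminaries

The network is an undirected graph on $\{1,\dots,N\}$ with a symmetric stochastic weight matrix $\mathcal A=(a_{ij})$. Put $\alpha_i=\max_ja_{ij}$, and let $\lambda_*$ be the second largest modulus of an eigenvalue of $\mathcal A$. We write $Sx(t)=\int_0^tx(s)ds$ and $L_n=\log\log t_n$. The letter $C$ denotes constants that may change from line to line.

We use two standard lemmas.

**Lemma 1** [11, 12] *Let $w$ be a Wiener process, let $x$ be progressively measurable, and suppose $V_t=\int_0^tx^2ds<\infty$. Then $\int_0^tx\,dw=O\big(1+\sqrt{V_t\log\log(V_t+e)}\big)$ a.s., and*
$$\mathbb P\Big(\sup_{s\le t}\Big|\int_0^sx\,dw\Big|\ge a,\ V_t\le b\Big)\le2e^{-a^2/2b}.$$

**Lemma 2** [13, Ch. 3] *Let $(A,b,c^T)$ be a controllable and observable single-input single-output system with transfer function $W$. Then $A^TP+PA-Pbb^TP+cc^T=0$ has a solution $P>0$ for which $A-bb^TP$ is Hurwitz. The eigenvalues of $A-bb^TP$ are the left half-plane zeros of*
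$$\det(\zeta I-A)\det(-\zeta I-A)\,[1+W(\zeta)W(-\zeta)].$$

### 2.2 Problem formulation

As in [5], sensor $j$ observes

$$y_j=a_1Sy_j+\dots+a_{\bar p}S^{\bar p}y_j+b_1Su_j+\dots+b_{\bar q}S^{\bar q}u_j+v_j,\tag{3}$$

with zero initial conditions and $a_{\bar p}\neq0$, $b_{\bar q}\ne0$. Here $(v_1,\dots,v_N)$ is a standard $N$-dimensional Wiener process, and the inputs are progressively measurable. The candidate orders are $0\le p\le U_p$ and $0\le q\le U_q$. **Throughout, $U_p>\bar p$ and $U_q\ge\bar q$.**

Let
$$\phi_j(t;p,q)=(y_j,\dots,S^{p-1}y_j,u_j,\dots,S^{q-1}u_j)^T.$$
For $p\ge\bar p$ and $q\ge\bar q$ we have $dy_j=\phi_j^T\theta^0dt+dv_j$, where $\theta^0$ is the true parameter padded with zeros.

Fix a sensor $i$ and diffusion instants $0=t_0<t_1<\cdots$. Define
$$g_{n,j}(s)=Na_{ij}^{(k)}\quad\text{for }t_{n-k}\le s<t_{n-k+1},\ 1\le k\le n,$$
and $g_{n,j}(s)=0$ for $s\ge t_n$. The objective function of [5] at time $t_n$ is

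$$J_n(\theta;p,q)=\frac1N\sum_j\int g_{n,j}\big[(\theta^T\phi_j)^2ds-2\theta^T\phi_j\,dy_j\big].\tag{4}$$

We have dropped the formal term in $(dy_j/ds)^2$, which is common to all candidates. In information form, the algorithm of [5] reads as follows.

**Algorithm 1** (Distributed order estimation) For each $(p,q)$ and $j$, start from any matrix $\Omega_j>0$ and any vector $\omega_j$.

- *Adaptation.* Between diffusion instants, $d\Omega_j=\phi_j\phi_j^Tdt$ and $d\omega_j=\phi_jdy_j$.
- *Diffusion.* At $t_n$, replace each $(\Omega_j,\omega_j)$ by $\sum_ka_{jk}(\Omega_k,\omega_k)$. Set $J_n(p,q)=J_n(\Omega_i^{-1}\omega_i;p,q)$.
- *Order estimation.* Let $(p_i(t_n),q_i(t_n))$ minimize $F_n(p,q)=J_n(p,q)+(p+q)\xi(t_n)$, where $\xi\ge0$.

If all $a_{ij}=1/N$, then (4) is the centralized objective divided by $N$. The Hannan–Quinn constant is therefore $2/N$ in this normalization.

## 3 Convergence analysis of Algorithm 1

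The following assumptions are in force throughout this section.

**Assumption 1** The graph is connected, and $a_{jj}>0$ for all $j$.

**Remark 1** It follows that $\lambda_*<1$ and $|a_{ij}^{(k)}-1/N|\le\lambda_*^k$. Also $a_{ij}^{(k)}\le\alpha_i$. In particular, the functions $g_{n,j}$ and $g_{n,j}^2$ have uniformly bounded variation. For a continuous process $Y$ with $Y(0)=0$, summation by parts gives

$$\Big|\int g_{n,j}\,dY\Big|\le C\sup_{s\le t_n}|Y(s)|.\tag{5}$$

**Assumption 2** The polynomial $\zeta^{\bar p}-a_1\zeta^{\bar p-1}-\dots-a_{\bar p}$ is Hurwitz. Almost surely, $\int_0^t|S^ku_j|^4ds=O(t)$ for all $j$ and $0\le k\le U_p+U_q$, and
$$\liminf_{t\to\infty}\frac1t\lambda_{\min}\Big(\sum_j\int_0^t\phi_j(s;\bar p,U_q)\phi_j^T(s;\bar p,U_q)\,ds\Big)>0.$$

**Remark 2** Without inputs ($U_q=0$, $u_j=0$), stability implies the rest, by controllability and the ergodic theorem. With inputs, one may take $u_j$ to be the $(U_p+U_q)$th derivative of a smooth function that vanishes near $0$ and is eventually a finite sum of sinusoids. It suffices that the whole network uses at least $U_q/2$ distinct positive frequencies. Indeed, because of the noise, a null vector of the limiting Gram matrix has zero output coordinates. Its other coordinates define a polynomial of degree less than $U_q$ with at least $U_q$ zeros.

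**Assumption 3** The instants are deterministic, $t_n\to\infty$, $\sup_{n\ge1}t_{n+1}/t_n<\infty$, and the limit (1) exists.

**Remark 3** Periodic schedules have $r=\infty$, and geometric schedules have $r=0$. If $0<r<\infty$, the number of instants up to time $t$ is asymptotic to $r\log t\log\log t$.

### 3.1 Reduction to Brownian regressors

For regressors $\Phi_j$ and deterministic weights $g=(g_j)$, put
$$H(g)=\sum_j\int g_j\Phi_j\,dv_j,\qquad G(g)=\sum_j\int g_j\Phi_j\Phi_j^Tds,$$
$$Z(g,\theta)=\theta^TH(g)-\tfrac12\theta^TG(g)\theta,\qquad T_n=2\max_\theta Z(g_n,\theta)=H(g_n)^TG(g_n)^{-1}H(g_n).$$
We use two families of regressors,
$$\psi_j=\phi_j(\cdot\,;\bar p,q),\qquad X_j=(v_j,Sv_j,\dots,S^{m-1}v_j)^T,$$
and denote their statistics by $T_n^\psi(q)$ and $T_n^X(m)$. Empty regressors give $T_n=0$.

We say that $n$ belongs to *block $l$* if $2^{l-1}<t_n\le2^l$. We then write $L=\log l=L_n+O(1)$. In *block units*, time runs over $[0,1]$, the noise is $2^{-l/2}v_j(2^ls)$, $X_j$ is built from this noise, and $\psi_j$ becomes $\psi_j(2^ls)$. Such rescalings do not change $T_n$.

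Fix a large constant $d$, and divide $[0,1]$ into $\lceil L^d\rceil$ equal cells. Let $k_l=\lceil\log^2L\rceil$. Define $\hat g_n$ by setting $g_{n,j}$ equal to $1$ before $t_{n-k_l}$ and then rounding $t_{n-k_l},\dots,t_n$ up to the grid. Block $l$ contains at most $(L^d+2)^{k_l+1}=e^{o(L)}$ different weights $\hat g_n$.

**Lemma 3** *For each of $\psi$ and $X$, there are deterministic sets $\mathcal N_l$ of at most $L^C$ vectors, with nonzero last coordinates, such that a.s., for all large $n$, in block units,*
$$T_n\le2+2\max_{\theta\in\mathcal N_l}Z(\hat g_n,\theta).\tag{6}$$
*Moreover, $\limsup T_n/L_n\le2N\alpha_i$ a.s. If $t_n/t_{n-1}\to1$, then $\limsup T_n^\psi/L_n\le2$ a.s.*

**Proof** The vector $(y_j,\dots,S^{\bar p-1}y_j)$ solves a stable linear equation driven by $v_j$ and $u_j,\dots,S^{\bar q-1}u_j$. The ergodic theorem and Young's convolution inequality give $\int_0^t|\psi_j|^4=O(t)$. Together with Gaussian tail bounds and the Borel–Cantelli lemma, this shows that eventually, in block units,

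$$\int_0^1|\psi_j|^4ds=O(1),\qquad\sup_{[0,1]}|X_j|\le L.\tag{7}$$

By Remark 1 and the bounded ratios, there is a fixed $\delta>0$ such that $g_{n,j}\ge1/2$ on $[0,\delta]$ for large $n$. We claim that eventually

$$G^\psi(g_n)\ge cI,\qquad G^X(g_n)\ge L^{-C}I,\tag{8}$$

with a possibly random $c>0$, and likewise for $g_n^2$. The first bound follows from Assumption 2.

For the second, cut $[0,\delta]$ into $\lceil L\rceil$ equal intervals. On each of them, $X_1$ is a vector polynomial of degree less than $m$ plus an independent copy of $X_1$ started at zero. Project the components of this copy orthogonally to the polynomials of degree less than $m$. Their Gram matrix is a.s. positive definite, since no nontrivial combination of $v,Sv,\dots,S^{m-1}v$ is a polynomial. By scaling, it exceeds $C^{-1}L^{-2m}I$ with probability at least $1-e^{-2}$. All intervals fail with probability at most $e^{-2L}=l^{-2}$, which proves (8).

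By (7), the integral of $|\Phi_j|^2$ is eventually at most $L^2$ over $[0,1]$ and at most $L^{2-d/2}$ over a cell. By Lemma 1 and Borel–Cantelli, the processes $\int_0^s\Phi_jdv_j$ and $\int_0^s\Phi_j\Phi_j^T$ are eventually bounded by $L^3$ and oscillate by at most $L^{3-d/4}$ on each cell. Summation by parts shows that passing from $g_n$ to $\hat g_n$ changes $H(g)$, $G(g)$ and $G(g^2)$ by $O(L^{3-d/4}+L^3\lambda_*^{k_l})$.

By (8), for large $d$ this changes $T_n$ by $o(1)$. Both the maximizer of $Z(\hat g_n,\cdot)$ and the matrix $G(\hat g_n)$ have norm at most $L^C$. A net of polynomial size therefore gives (6).

The same argument applies with $G(g^2)$ in place of $G(g)$. The exponential supermartingale gives
$$\mathbb E\exp\{\theta^TH(\hat g_n)-\tfrac12\theta^TG(\hat g_n^2)\theta\}\le1.$$
A union bound over $e^{o(L)}$ pairs $(\hat g_n,\theta)$ and Borel–Cantelli now yield
$$\limsup H(g_n)^TG(g_n^2)^{-1}H(g_n)/L_n\le2.$$
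Since $G(g_n^2)\le N\alpha_iG(g_n)$, the second assertion follows. If $t_n/t_{n-1}\to1$, then $\int_0^1(g_{n,j}^2-g_{n,j})^2\to0$. So $G^\psi(g_n^2)=G^\psi(g_n)+o(1)$ by (7), and (8) gives the last assertion. □

**Lemma 4** *Almost surely, for $p=\bar p+m\ge\bar p$ and $q\ge\bar q$,*
$$N[J_n(\bar p,\bar q)-J_n(p,q)]=T_n^X(m)+T_n^\psi(q)-T_n^\psi(\bar q)+o(1).\tag{9}$$
*If $p<\bar p$ or $q<\bar q$, then $J_n(p,q)-J_n(\bar p,\bar q)\ge t_n^{1/2}$ eventually.*

**Proof** For $0\le k<m$, equation (3) gives
$$S^k(y_j-a_1Sy_j-\dots-a_{\bar p}S^{\bar p}y_j)=S^kv_j+S^k(b_1Su_j+\dots+b_{\bar q}S^{\bar q}u_j).$$
Hence a fixed invertible matrix, the same for all $j$, maps $\phi_j(\cdot\,;p,q)$ to $(\psi_j,X_j+\varepsilon_j)$, where $\int_0^t|\varepsilon_j|^2=O(t)$.

Let $z$ be a component of $\psi_j$ and put $x=Sz$. Then $\int_0^tx^4=O(t^{3+\epsilon})$ for every $\epsilon>0$, where we use (3) if $x=S^{\bar p}y_j$. Hölder's inequality applied to $x^4=4\int x^3z$ gives $x=O(t^{2/3})$. Integration by parts and Lemma 1 then give $\int_0^tz\,S^kv_j\,ds=O(t^{k+5/4})$.

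By (5) and Lemma 1, in block units the full regressors therefore satisfy
$$G=\operatorname{diag}(G^\psi,G^X)+O(2^{-l/4}),\qquad H=(H^\psi,H^X)+O(2^{-l/4}).$$
By (8) and Lemma 3, their statistic is $T_n=T_n^\psi(q)+T_n^X(m)+o(1)=O(L_n)$. In the original units, $\lambda_{\min}(G)\ge t_nL_n^{-C}$.

With $\tilde\theta=\theta-\theta^0$, we have
$$N[J_n(\theta;p,q)-J_n(\theta^0;p,q)]=\tilde\theta^TG\tilde\theta-2\tilde\theta^TH.\tag{10}$$
The minimum is $-T_n$, and the minimizer $\theta'$ tends to $\theta^0$. Algorithm 1 uses $(G+\Pi)^{-1}(G\theta'+\varpi)$, where $\Pi>0$ and $\varpi$ are bounded terms coming from the initial values. This raises (10) by at most $|\varpi-\Pi\theta'|^2/\lambda_{\min}(G)=o(1)$. Since $J_n(\theta^0;p,q)$ does not depend on $(p,q)$, we obtain (9).

Finally, embed an underfitted model in the model $(U_p,U_q)$. Then $|\tilde\theta|$ is bounded away from zero, and (10) is at least $\frac12\tilde\theta^TG\tilde\theta-2T_n\ge t_nL_n^{-C}$ eventually. □

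### 3.2 Large deviations of the weighted statistic

For $r<\infty$, we introduce *step units*: the origin is $t_n$, the unit of time is $t_n-t_{n-1}$, and the noises are rescaled to be standard. The observation interval becomes $[-\tau_n,0]$ with $\tau_n=(r+o(1))L_n$. From now on, $g_j$ denotes the profile
$$g_j(s)=Na_{ij}^{(k)},\qquad -k\le s<-k+1,\quad k\ge1.$$

Extend $g_{n,j}$ by $1$ to the left of $-\tau_n$. If $0<r<\infty$, the step lengths are uniformly bounded, and the $k$th most recent one tends to $1$ for each $k$. Thus $\|g_{n,j}-g_j\|_{L^1}\to0$ by Remark 1. The same holds for $\hat g_{n,j}$, with the origin at the rounded $t_n$.

Let $\mathbf e$ be the first unit vector of $\mathbb R^m$ and $M$ the lower shift matrix, so that $dX_j=MX_jds+\mathbf e\,dv_j$. A *control* is a function $h\in L^2(-\infty,0]$ with bounded support. Its state solves $\dot x=Mx+\mathbf eh$ and vanishes near $-\infty$. Given $\theta\in\Theta_m=\{\theta\in\mathbb R^m:\theta_m\ne0\}$, write $f=\theta^Tx$ and define

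$$\Lambda(\theta)=\max_j\sup_{h\ne0}\frac{\int g_j(2fh-f^2)\,ds}{\int h^2ds}\le N\alpha_i.\tag{11}$$

The bound holds because $2fh-f^2=h^2-(h-f)^2$. It is approached with $m=1$, $a_{ij}=\alpha_i$ and

$$x(s)=\sinh(\theta(s+1))\,1_{[-1,0]}(s),\qquad\theta\to\infty,\tag{12}$$

since then $\int(h-f)^2/\int h^2\to0$.

Put $p_\theta(\zeta)=\sum_k\theta_k\zeta^{m-k}$. For $0<\mu<1$, the even polynomial
$$\pi(\zeta)=(1-\mu)\zeta^m(-\zeta)^m+\mu[\zeta^m-p_\theta(\zeta)][(-\zeta)^m-p_\theta(-\zeta)]$$
has no imaginary zeros. Let $\sigma$ be the sum of its zeros in the right half-plane, and set
$$\rho(\mu,\theta)=\tfrac12(\sigma+\mu\theta_1).$$
For $m=1$ this is $(\sqrt\mu|\theta|+\mu\theta)/2$. The constants in our results are

$$c_{i,m}(r)=\frac2N\max\Big\{1,\ \sup_{\theta\in\Theta_m,\ \Lambda(\theta)>1}\Lambda(\theta)\Big[1-Nr\,\rho\big(1/\Lambda(\theta),\theta\big)\Big]\Big\},\tag{13}$$

with $c_{i,m}(\infty)=2/N$, and

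$$c_i(r)=\max_{1\le m\le U_p-\bar p}\frac{c_{i,m}(r)}m.\tag{14}$$

By (11) and (12), $c_i(0)=2\alpha_i$.

**Remark 4** If $r=\infty$, take $t_n/L_n$ as the unit of time. Then $\tau_n=L_n$, the step lengths tend to zero uniformly, and the weights minus $1$ tend to zero in $L^1$. The proofs of Lemmas 6 and 7 and Theorem 8 cover this case if one reads $r=1$ and $g_j\equiv1$. For this profile $\Lambda\le1$, so (13) gives $2/N$.

We use two identities. Let $g$ be a scalar weight, and let a symmetric matrix function $R$ satisfy

$$\dot R+M^TR+RM+\kappa\kappa^T=\mu g\,\theta\theta^T,\qquad\kappa=R\mathbf e+\mu g\theta.\tag{15}$$

Differentiation gives

$$h^2-\mu g(2fh-f^2)=(h-\kappa^Tx)^2+\frac d{ds}(x^TRx).\tag{16}$$

For one sensor, with $dZ=g[\theta^TX\,dv-\frac12(\theta^TX)^2ds]$, Itô's formula gives

$$\mu\,dZ+\tfrac12d(X^TRX)-\tfrac12\mathbf e^TR\mathbf e\,ds=\kappa^TX\,dv-\tfrac12(\kappa^TX)^2ds.\tag{17}$$

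Call a constant vector $\kappa$ *stabilizing* if $M+\mathbf e\kappa^T$ is Hurwitz. In that case let $\Sigma$ be the stationary covariance of $dY=(M+\mathbf e\kappa^T)Yds+\mathbf e\,dw$, and put
$$\mathcal I(\kappa)=\tfrac12\kappa^T\Sigma\kappa,\qquad\mathcal D(\kappa,\theta)=\theta^T\Sigma\kappa-\tfrac12\theta^T\Sigma\theta\le\mathcal I(\kappa).$$

**Lemma 5** *Let $\theta\in\Theta_m$ and $0<\mu<1$. For $g\equiv1$, equation (15) has constant solutions $P_+>0>P_-$, with vectors $\kappa_\pm$. The eigenvalues of $M+\mathbf e\kappa_\pm^T$ are the zeros of $\pi$ in the right and left half-plane, respectively. Moreover:*

*(i) $\mathbf e^TP_+\mathbf e=\sigma-\mu\theta_1$, and*
$$\kappa_+^TP_+^{-1}\kappa_+=\mu\,\theta^TP_+^{-1}\theta=K:=\frac{2\rho}{1-\mu}.\tag{18}$$

*(ii) $\rho=\min_\kappa[\mathcal I(\kappa)-\mu\mathcal D(\kappa,\theta)]$ over stabilizing $\kappa$, and the minimum is attained at $\kappa_-$. As a function of $\mu$, $\rho$ is positive and concave, with $\rho(0+,\theta)=0$.*

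*(iii) If $\mu\le1-\epsilon$ and $\rho\le1/\epsilon$, then $\sqrt\mu\,\theta$ and $\kappa_+$ are bounded in terms of $\epsilon$ and $m$.*

**Proof** Apply Lemma 2 with $A=\mp(M+\mu\mathbf e\theta^T)$, $b=\mathbf e$ and $c=\sqrt{\mu(1-\mu)}\,\theta$. Observability holds because $\theta_m\neq0$. The two solutions are $P_+$ and $-P_-$. Taking traces of the closed-loop matrices gives $\mathbf e^T\kappa_\pm=\pm\sigma$. Hence $\mathbf e^TP_+\mathbf e=\sigma-\mu\theta_1$ and $\mathbf e^TP_-\mathbf e=-2\rho$, so $\rho>0$.

Multiply (15) by $P_+^{-1}$ and take the trace. Since $\operatorname{tr}M=0$, the first two expressions in (18) have a common value $K$. Expanding $\kappa_+=P_+\mathbf e+\mu\theta$ gives $K=\sigma+\mu\theta_1+\mu K$, which proves (i). By the Cauchy–Schwarz inequality, we also have $\sigma=\kappa_+^TP_+^{-1}(\kappa_+-\mu\theta)\le2K$.

Take $R=P_-$ in (17), and take stationary expectations under $dv=\kappa^TXds+dw$. This gives
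$$\mu\mathcal D(\kappa,\theta)+\rho=\mathcal D(\kappa,\kappa_-)\le\mathcal I(\kappa),$$
with equality at $\kappa=\kappa_-$. The formula in (ii) and concavity follow.

Put $\nu=\sqrt\mu$ and $\vartheta=\nu\theta$. Then
$$\pi(\zeta)=\zeta^m(-\zeta)^m-\nu[\zeta^mp_\vartheta(-\zeta)+(-\zeta)^mp_\vartheta(\zeta)]+p_\vartheta(\zeta)p_\vartheta(-\zeta).$$
Half the sum of $|\operatorname{Re}\zeta|$ over the zeros extends $\sigma$ continuously to $(\nu,\vartheta)\in[0,1)\times\mathbb R^m$. This gives $\rho(0+,\theta)=0$.

On the imaginary axis, $\pi\ge(1-\nu)(|\zeta|^{2m}+|p_\vartheta|^2)$. So for $\vartheta\ne0$, the polynomial $\pi$ is not $\pm\zeta^{2m}$ and has no nonzero imaginary zero. Thus $\sigma>0$. Replacing each $\vartheta_k$ by $t^k\vartheta_k$ multiplies $\sigma$ by $t>0$. By compactness, $\max_k|\vartheta_k|^{1/k}\le C\sigma\le2CK$ when $\mu\le1-\epsilon$. Under the conditions of (iii), $\vartheta$ and the zeros of $\pi$ are therefore bounded. So is $\kappa_+$, whose entries are, up to sign, the coefficients of the characteristic polynomial of $M+\mathbf e\kappa_+^T$. □

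The next lemma gives an upper bound that is uniform in $\theta$.

**Lemma 6** *For each $\epsilon>0$ there are $\eta,C>0$ with the following property. Suppose $\mu\max\{1,\Lambda(\theta)\}\le1-\epsilon$ and $\rho\le1/\epsilon$. Let $\hat g:(-\infty,0]\to[0,N]$ be a step function that equals $1$ before $-\ell$ and satisfies $\|\hat g-g_j\|_{L^1}\le\eta$ for some $j$. Let $X(-\tau)=0$ with $\tau\ge\ell+1$, and put*
$$Z=\int_{-\tau}^0\hat g\,[\theta^TX\,dv-\tfrac12(\theta^TX)^2ds].$$
*Then for all $B>0$,*
$$\mathbb E\big[e^{\mu Z};\,|X(-\ell)|\le B\big]\le CB^me^{C\ell-\rho\tau}.$$

**Proof** *Step 1: positivity.* Let
$$Q(h)=\int[h^2-\mu g_j(2fh-f^2)]\,ds,$$
and define $\hat Q$ in the same way with $\hat g$. We have $Q\ge\epsilon\|h\|_2^2$ and $Q\ge\frac\mu2\int g_jf^2-2N\|h\|_2^2$. Hence $\|h\|_2^2+\mu\int g_jf^2\le CQ$.

Choose $k_0$ with $g_j\ge1/2$ before $-k_0$, and let $s\le0$. By Lemma 5(iii), on $[s-k_0-1,s]$ the function $\sqrt\mu f$ differs from a polynomial of degree less than $m$ by at most $C\|h\|_2$. On this interval, the polynomial is bounded by a constant times its $L^2$ norm on the first unit subinterval, where $g_j\ge1/2$. Thus $\mu\sup f^2\le CQ$. It follows that $|\hat Q-Q|\le C(\sqrt\eta+\eta)Q$, so $\hat Q\ge0$ for small $\eta$.

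*Step 2: the Riccati equation.* Solve (15) backward with weight $\hat g$ and $R(0)=0$. By (16), the smallest contribution of $[s,0]$ to $\hat Q$, starting from state $x$, is $-x^TR(s)x$. Using $h=0$ shows that $R$ is bounded below on bounded intervals.

Since $\hat Q\ge0$, the number $x^TR(s)x$ is at most the cost of any control that reaches $x$ at time $s$. Reaching $x$ in unit time gives $R(s)\le CI$, by Lemma 5(iii). So $R$ exists on $[-\ell,0]$.

By (16), the cost of reaching $x$ at time $-\ell$ is $x^TP_+x+\int(h-\kappa_+^Tx)^2$. The integral can be made arbitrarily small, because the trajectories of $M+\mathbf e\kappa_+^T$ tend to zero in backward time. Hence $R(-\ell)\le P_+$.

*Step 3: change of measure.* By (17) and the exponential supermartingale, the conditional expectation of the factor of $e^{\mu Z}$ coming from $[-\ell,0]$ is at most
$$\exp\{\tfrac12X(-\ell)^TP_+X(-\ell)+C\ell\}.$$
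On $[-\tau,-\ell]$, use (17) with $P_+$ and Girsanov's theorem. With $T=\tau-\ell$, the expectation in the lemma is at most
$$e^{C\ell+(\sigma-\mu\theta_1)T/2}\,\tilde{\mathbb P}(|X(-\ell)|\le B).$$
Under $\tilde{\mathbb P}$, the vector $X(-\ell)$ is Gaussian with covariance $\Sigma_T=\int_0^Te^{As}\mathbf e\mathbf e^Te^{A^Ts}ds$, where $A=M+\mathbf e\kappa_+^T$.

We have $\det\Sigma_T\ge e^{2\sigma(T-1)}\det\Sigma_1$. The pair $(A,\mathbf e)$ is controllable for every value of $\kappa_+$, and $\kappa_+$ is bounded, so $\det\Sigma_1\ge1/C$. The probability is therefore at most $CB^me^{-\sigma T}$. Since $\sigma-(\sigma-\mu\theta_1)/2=\rho$, the lemma follows. □

**Lemma 7** *Let $\kappa$ be stabilizing and let $h$ be a control, supported in $[-1,0]$ if $r=0$. If $Nr\mathcal I(\kappa)+\frac12\|h\|_2^2<1$, then for every $\theta$ and $j_0$,*
$$\limsup\frac{T_n^X(m)}{2L_n}\ge z:=Nr\mathcal D(\kappa,\theta)+\frac12\int g_{j_0}(2fh-f^2)\,ds\quad a.s.$$

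**Proof** Work in step units, and put $Y_j=X_j-1_{\{j=j_0\}}\sqrt{L_n}\,x$. Let $\mathbb Q_n$ be the law under which
$$dv_j=\big(\kappa^TY_j+1_{\{j=j_0\}}\sqrt{L_n}\,h\big)ds+dw_j,$$
with independent Wiener processes $w_j$. Under this law, the $Y_j$ are stable centered Gaussian processes started at zero. The relative entropy of $\mathbb Q_n$ with respect to $\mathbb P$ is
$$\mathcal H_n=L_n\big[Nr\mathcal I(\kappa)+\tfrac12\|h\|_2^2+o(1)\big].$$

Expand $Z_n=Z(g_n,\theta)$ under $\mathbb Q_n$. The martingale terms and the terms linear in $Y$ are $O_P(\sqrt{L_n})$. The terms quadratic in $Y$ equal $Nr\mathcal D(\kappa,\theta)L_n+o_P(L_n)$. This follows from the ergodic theorem if $r>0$, and from $\tau_n=o(L_n)$ if $r=0$. Adding the deterministic term gives $Z_n/L_n\to z$ in $\mathbb Q_n$-probability.

Fix $\epsilon>0$ and let $E_n=\{Z_n\ge(z-\epsilon)L_n\}$. The entropy inequality
$$\log\mathbb P(E_n)\ge-(\mathcal H_n+\log2)/\mathbb Q_n(E_n)$$
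gives $\mathbb P(E_n)\ge e^{-(1-\delta)L_n}$ for some $\delta>0$ and all large $n$.

Let $n_l$ be the first index with $t_{n_l}\ge l^l$. Then $L_{n_l}\sim\log l$ and $t_{n_{l-1}}/t_{n_l}=O(1/l)$. For each $l$, replace the noise increments on $[0,t_{n_{l-1}}]$ by those of a fresh independent Wiener process. The modified events $E_{n_l}$ are independent, and their probabilities have an infinite sum. So infinitely many of them occur a.s.

By Gaussian tail bounds, the modification changes the paths in step units by $O(l^{-1/3})$ uniformly, a.s. Now use (5) together with
$$v\,dv=\tfrac12d(v^2-s),\qquad S^kv\,dv=d(vS^kv)-vS^{k-1}v\,ds\quad(k\ge1).$$
These show that $Z_{n_l}$ changes by $O(l^{-1/3}\log^Cl)=o(1)$. Since $T_n^X\ge2Z_n$, the lemma follows. □

### 3.3 The critical penalty

**Theorem 8** *Under Assumptions 1 and 3, for every $m\ge1$, almost surely*
$$\limsup_{n\to\infty}\frac{T_n^X(m)}{NL_n}=\begin{cases}c_{i,m}(r),&0<r\le\infty,\\2\alpha_i,&r=0.\end{cases}$$

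**Proof** The statements about $X$ in the preceding lemmas do not use Assumption 2. Note that $T_n^X(m)\ge T_n^X(1)$. For $r=0$, the upper bound is in Lemma 3, and the lower bound follows from Lemma 7 with multiples of (12). By Remark 4, it remains to treat $0<r<\infty$. Put $z_0=Nc_{i,m}(r)/2$.

*Upper bound.* Fix $z>z_0$ and put $\epsilon=(z-z_0)/(2N)$. For $\theta\in\Theta_m$, let $\bar\mu=1/\max\{1,\Lambda(\theta)\}\ge1/N$. The function
$$\varphi(\mu)=\mu z+Nr\rho(\mu,\theta)$$
is concave, with $\varphi(0+)=0$. By (13), $\varphi(\bar\mu-)\ge1+2\epsilon$. Hence $\varphi(\mu)=1+\epsilon$ for some $\mu\le\bar\mu(1+\epsilon)/(1+2\epsilon)$. For this $\mu$ we have $\rho\le(1+\epsilon)/(Nr)$.

Thus Lemma 6 applies to each $\hat g_{n,j}$, uniformly in $\theta$, with $\ell=O(k_l)$ and $\tau=(r+o(1))L$. Let $\mathcal E_l$ be the event that the bound on $X_j$ in (7) holds for all $j$. On this event, $|X_j(-\ell)|\le L^C$ in step units. Markov's inequality and the independence of the noises give
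$$\mathbb P\big(Z(\hat g_n,\theta)\ge zL,\ \mathcal E_l\big)\le e^{-\varphi(\mu)L+o(L)}=l^{-1-\epsilon+o(1)}.$$
Sum over the $e^{o(L)}$ pairs in (6). The Borel–Cantelli lemma gives $\limsup T_n^X/L_n\le2z$.

*Lower bound.* For $m=1$ and $\theta=\kappa<0$ we have $\mathcal D=\mathcal I=|\kappa|/4$. Lemma 7 with $h=0$ therefore gives $\limsup T_n^X/L_n\ge2$.

Now suppose that $\Lambda=\Lambda(\theta)>1$ and $z=\Lambda[1-Nr\rho(1/\Lambda,\theta)]>1$. Take $\mu=1/\Lambda$, $\kappa=\kappa_-$ and $E=1-Nr\mathcal I(\kappa)$. By Lemma 5(ii),
$$z=\Lambda E+Nr\mathcal D(\kappa,\theta)\le1+(\Lambda-1)E.$$
Thus $E>0$. Choose $j_0$ and $h$ nearly optimal in (11), scaled so that $\frac12\|h\|_2^2$ is slightly less than $E$. Lemma 7 gives $\limsup T_n^X/L_n\ge2z$. A sequence of vectors $\theta$ approaching the supremum in (13) completes the proof. □

**Theorem 9** *Suppose Assumptions 1–3 hold and $U_p>\bar p$.*

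*(i) If $\liminf\xi(t)/\log\log t>c_i(r)$ and $\xi(t)=o(t^{1/2})$, then a.s. $(p_i(t_n),q_i(t_n))=(\bar p,\bar q)$ for all large $n$.*

*(ii) If $\limsup\xi(t)/\log\log t<c_i(r)$, then a.s. sensor $i$ overestimates the order infinitely often.*

**Proof** In both cases, Lemma 4 eventually excludes all candidates with $p<\bar p$ or $q<\bar q$.

By Theorem 8, $\limsup T_n^X(m)/(NL_n)\le mc_i(r)$, with equality for some $1\le m\le U_p-\bar p$. By Lemma 3, $\limsup T_n^\psi(q)/(NL_n)\le c_i(r)$, because $t_n/t_{n-1}\to1$ if $r>0$ and $c_i(0)=2\alpha_i$.

The difference $T_n^\psi(q)-T_n^\psi(\bar q)$ vanishes for $q=\bar q$ and is otherwise at most $T_n^\psi(q)$. So for $p\ge\bar p$ and $q\ge\bar q$, equation (9) gives
$$\limsup\frac{J_n(\bar p,\bar q)-J_n(p,q)}{L_n}\le(p+q-\bar p-\bar q)\,c_i(r).$$
This proves (i). Equality holds for some candidate $(\bar p+m,\bar q)$ with $m\ge1$. Under (ii), this candidate has a smaller value of $F_n$ than $(\bar p,\bar q)$ infinitely often. □

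### 3.4 The critical communication rate

Write $g_{ij}^{(k)}=Na_{ij}^{(k)}$. Let $k_{ij}$ be the first $k\ge1$ with $g_{ij}^{(k)}>1$, or $\infty$ if there is none. Define
$$\gamma(g)=\begin{cases}g(g-1),&g\ge1,\\(1-g)(4-g),&0\le g<1,\end{cases}$$
and
$$\Gamma_i=\max_j\sum_{k\ge1}g_{ij}^{(k)}\big(g_{ij}^{(k)}-1\big),\qquad\bar\Gamma_i=\max_j\sum_{k\ge k_{ij}}\gamma\big(g_{ij}^{(k)}\big).$$
Both are finite. Since $\sum_jg_{ij}^{(k)}(g_{ij}^{(k)}-1)=\sum_j(g_{ij}^{(k)}-1)^2$, we have $\Gamma_i>0$ unless $a_{ij}=1/N$ for all $j$.

**Theorem 10** *Under Assumption 1, the function $c_i$ is continuous, convex and nonincreasing on $[0,\infty)$, with $c_i(0)=2\alpha_i$. There is a number $r_i^*$ such that $c_i(r)=2/N$ if and only if $r\ge r_i^*$. For every $U_p>\bar p$,*
$$\frac{2\Gamma_i}N\le r_i^*\le\frac{2\bar\Gamma_i}N.$$

**Proof** By (13) and (14), $c_i$ is a supremum of nonincreasing affine functions. It is thus convex, nonincreasing and lower semicontinuous, hence continuous. It remains to prove the two bounds.

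*Lower bound.* Suppose $r<2\Gamma_i/N$, and let $j$ attain the maximum in $\Gamma_i$. Take $m=1$, $\theta>0$ and $x(s)=\exp(-\theta\int_s^0g_j)$, so that $h=\theta g_jx$. This path decays exponentially at $-\infty$, so it can be used in (11) after truncation.

We have $\int g_jx^2=1/(2\theta)$. Also $\int(g_j^2-g_j)x^2\to\Gamma_i$ as $\theta\downarrow0$. Therefore
$$\Lambda(\theta)\ge1+\frac{\int(g_j^2-g_j)x^2}{\int g_j^2x^2}=1+2\Gamma_i\theta+o(\theta).$$
Since $\rho\le\theta$, the expression under the supremum in (13) is at least $1+(2\Gamma_i-Nr)\theta+o(\theta)$. Hence $c_i(r)>2/N$.

*Upper bound.* Fix $m$, $\theta\in\Theta_m$ and $\mu\in(0,1)$, and let $K$ be as in (18). We claim that

$$K\bar\Gamma_i\le1\quad\Longrightarrow\quad\mu\Lambda(\theta)\le1.\tag{19}$$

Fix $j$ and a control $h$, and write $g=g_j$. Put $V=x^TP_+x$, $\chi=\kappa_+^Tx$ and $\tilde f=\sqrt\mu f$. By (18), $\chi^2\le KV$ and $\tilde f^2\le KV$. Define
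$$\beta(s)=K\int_s^0\gamma(g(u))\,1_{\{u<1-k_{ij}\}}\,du\in[0,1],\qquad y=g-\beta.$$
By (16), $\dot V=2h\chi-\chi^2-\mu(2fh-f^2)$. Completing the square in $h$ gives
$$h^2-\mu g(2fh-f^2)-\beta\dot V\ge-W,\qquad W=(\beta\chi+\sqrt\mu\,y\tilde f)^2-\beta\chi^2-y\tilde f^2.$$

If $y\ge0$, the Cauchy–Schwarz inequality gives
$$W\le(g-1)(\beta\chi^2+y\tilde f^2)\le g(g-1)_+KV.$$
If $y<0$, then $|y|\le1-g$, and expanding the square gives
$$W\le(3|y|+y^2)KV\le\gamma(g)KV.$$
For $s\ge1-k_{ij}$ we have $\beta=0$ and $g\le1$, so the first case gives $W\le0$ there.

Thus $W\le-\dot\beta V$ almost everywhere, and
$$h^2-\mu g(2fh-f^2)\ge\frac d{ds}(\beta V).$$
The product $\beta V$ vanishes at $0$ and near $-\infty$. Integration proves (19).

Now let $\Lambda=\Lambda(\theta)>1$. By (19), $K\bar\Gamma_i>1$ for all $\mu\in(1/\Lambda,1)$. Letting $\mu\downarrow1/\Lambda$ gives $\rho(1/\Lambda,\theta)\ge(1-1/\Lambda)/(2\bar\Gamma_i)$. For $r\ge2\bar\Gamma_i/N$ it follows that $\Lambda[1-Nr\rho]\le1$. Hence $c_{i,m}(r)=2/N$ for all $m$. □

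All sensors attain the centralized constant exactly when $r\ge r^*:=\max_ir_i^*$. We now evaluate this rate in terms of (2).

**Corollary 11** *Under Assumption 1, if $\mathcal A$ is positive semidefinite, then $r_{\mathcal A}\le r^*\le3r_{\mathcal A}$. If in addition*
$$a_{ii}\ge\tfrac12,\qquad a_{ij}\le\tfrac14\quad\text{for all }i\ne j,\qquad1-\lambda_*\ge\frac{16(1+\log N)}{N^2},\tag{20}$$
*then $r^*=r_{\mathcal A}$.*

**Proof** The lower bound follows by taking $j=i$ in $\Gamma_i$.

Put $\Delta_{ij}^{(k)}=g_{ij}^{(k)}-1$ and $\Psi(x)=|x|+x^2$. The matrix $\Delta^{(k)}=N\mathcal A^k-\mathbf 1\mathbf 1^T$ is positive semidefinite, so $|\Delta_{ij}^{(k)}|\le\frac12(\Delta_{ii}^{(k)}+\Delta_{jj}^{(k)})$. By convexity,

$$\Psi(\Delta_{ij}^{(k)})\le\tfrac12\Psi(\Delta_{ii}^{(k)})+\tfrac12\Psi(\Delta_{jj}^{(k)}).\tag{21}$$

The sum of the right side over $k$ is at most $Nr_{\mathcal A}/2$. Since $\gamma(1+x)=\Psi(x)+2x_-\le3\Psi(x)$, Theorem 10 gives $r^*\le3r_{\mathcal A}$.

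Assume (20), which forces $N\ge7$. For $i\ne j$ and $k=1$, the right side of (21) exceeds the left side by at least
$$\frac N2\Big(\frac N2-1\Big)-\max\Big\{2,\ \frac N4\Big(\frac N4-1\Big)\Big\}\ge\frac{N^2}8.$$
On the other hand,
$$2\sum_k\big(\Delta_{ij}^{(k)}\big)_-\le2\sum_{k\ge1}\min\{1,N\lambda_*^k\}\le\frac{2(1+\log N)}{1-\lambda_*}\le\frac{N^2}8.$$
For $i=j$ there are no negative terms. Hence $\bar\Gamma_i\le Nr_{\mathcal A}/2$ for every $i$. □

**Remark 5** Let $d_i$ be the degrees of a connected graph with $N\ge3$. The lazy Metropolis weights, $a_{ij}=1/(2\max\{d_i,d_j\})$ on edges, are positive semidefinite and satisfy the first two conditions in (20). The third condition holds, for example, on large square grids and large bounded-degree expanders.

## 4 An example

**Example 1** Let $\mathcal A=\lambda I+(1-\lambda)\mathbf 1\mathbf 1^T/N$ with $0<\lambda<1$. Then $g_{ii}^{(k)}=1+(N-1)\lambda^k$, and $g_{ij}^{(k)}<1$ for $j\ne i$. So $\bar\Gamma_i=\Gamma_i$, and Theorem 10 gives
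$$r^*=\frac2N\Big[\frac{(N-1)\lambda}{1-\lambda}+\frac{(N-1)^2\lambda^2}{1-\lambda^2}\Big].$$

For $N=10$ and $\lambda=1/2$, we get $r^*=7.2$ and $\alpha_i=0.55$. For any system satisfying Assumption 2 and any $U_p>\bar p$, the critical constants are as follows.

| Diffusion instants, for large $n$ | Critical constant |
|---|---|
| $t_n=0.1n$ | $0.2$ |
| $t_{n+1}=t_n\big(1+\frac1{r\log\log t_n}\big)$, $r\ge7.2$ | $0.2$ |
| The same recursion with $0<r<7.2$ | strictly between $0.2$ and $1.1$ |
| $t_n=(1+\epsilon)^n$, any $\epsilon>0$ | $1.1$ |

In the third row, $t_{n+1}/t_n\to1$, so the fraction of data with appreciably nonuniform weights tends to zero. The centralized constant is nevertheless lost. By Lemma 3, redundant input terms cause no such loss. It is due entirely to the Brownian regressors.

## 5 Concluding remarks

For stable systems under Assumptions 1–3 with $U_p>\bar p$, we have determined the critical penalty of the local information criterion. The centralized constant is attained exactly when the coefficient of $\log t\log\log t$ in the number of rounds reaches a finite threshold. This threshold is a property of Algorithm 1, and we make no claim about other communication protocols.

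We have not decided the boundary case $\xi(t)\sim c_i(r)\log\log t$. For general weights, the threshold is characterized by (13) and bounded by Theorem 10, but we have no closed form. Unstable systems and inputs with drifting integrals also remain to be studied.
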